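# Phantom chords: a sharp limit to shape inference from the sparse Gaussian trimmed log-likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brécheteau's $m$-PLM approximates the support of a distribution by a union of $m$ ellipsoids, each fitted to a fraction $h$ of the mass through a Gaussian trimmed log-likelihood. We show that it can miss both the shape and the homology of a smooth closed plane curve, without noise and at the global optimum, and we determine when this happens.

We consider curves in general position with a smooth positive density, small $h$, and $m\ge C/h$. The outcome depends on the chords that leave an inflection point along its tangent. For the uniform distribution, call such a chord *active* if, in absolute value, its length times the derivative of the curvature at the inflection is less than $\sqrt{21}$ times the curvature at its other end.

If no chord is active, or if $m\le c\,h^{-5/3}$, an upper-level set is within $O(h^2)$ of the curve and has exactly one persistent loop. If some chord is active and $m\ge C\,h^{-5/3}$, every upper-level set is at Hausdorff distance at least a constant from the curve, and a second loop persists. We compute the limit shape on both sides of this threshold. The failure occurs for an open set of curves, which contains explicit quartics.

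## 1 Introduction

Let $\mathcal M$ be a smooth closed curve in the plane, carrying a probability distribution $P$. We ask whether $\mathcal M$ can be read from a union of ellipses fitted to $P$ by likelihood. With balls in place of ellipses, this is the purpose of the distance-to-measure [6] and of its sparse version, the $m$-PDTM [4]. Both functions dominate the distance to $\mathcal M$. Their $r$-sublevel sets therefore stay within $r$ of $\mathcal M$, however many balls are used.

In [2], Brécheteau let each centre carry its own covariance matrix. The resulting function, the $m$-PLM, was proposed as a way to recover a shape, its tangent spaces and its homology. Anisotropic functions of this kind were later used for clustering [3]. One failure is identified in [2, Theorem 7]: on a polygonal line the optimal matrices are singular, and the level sets are unions of whole lines. That failure needs lines of positive mass. It leaves open the case of smooth curves, where the criterion is finite and the optimal matrices are invertible.

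Earlier work gives reasons to expect a positive answer. Unions of ellipsoids were used for persistent homology in [5]. Kališnik and Lešnik [10] proved that they recover the homotopy type of a manifold from a dense sample, when they are aligned with the tangent spaces and have suitable prescribed axes. Spurious maximizers of Gaussian likelihoods are well known in clustering, where they motivate constraints on the covariances [7, 9], but they are usually traced to small, nearly degenerate groups of sample points. None of these results describes the ellipses that the likelihood itself selects on a smooth curve.

We show that the answer is negative, and we locate the limit of the method. Under an explicit inequality on the curve, every optimal codebook with more than $Ch^{-5/3}$ ellipses contains an ellipse of length of order $1$ and width of order $h^3$. It joins an inflection point to a distant point of the curve. With between $C/h$ and $ch^{-5/3}$ ellipses, no optimal codebook contains one, and the curve is recovered. So adding ellipses destroys a correct reconstruction. When the inequality is reversed for all chords, the curve is recovered for every $m\ge C/h$. These statements hold for small $h$ and for curves in general position (Definition 3). To our knowledge, neither the phenomenon nor the threshold has been described before.

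Several ideas in the proofs have precedents. Optimizing a covariance matrix turns the criterion into a variant of Rousseeuw's minimum covariance determinant [12]. The comparison between the mass and the area of a rectangle is in the spirit of Oberlin [11]. Our exchange arguments are related to the micro–macro inequalities of quantization theory [8]. The rearrangement in Section E is the one used to prove Pólya's theorem on polynomials [1].

Section 2 recalls the $m$-PLM and defines active chords. Section 3 states the results. Section 4 describes the optimal codebooks and gives a constraint that removes the defect. Section 5 treats an explicit family of curves. The longer proofs follow the references.

## 2 The $m$-PLM of a plane curve

### 2.1 The criterion and its relaxed version

Fix $h\in(0,1)$. For a positive definite matrix $\Sigma$, write $|z|_\Sigma^2=z^T\Sigma^{-1}z$, and let $p_{x,\Sigma}$ be the density of $\mathcal N(x,\Sigma)$ on $\mathbb R^2$. For $\theta=(\mu,\Sigma)$, let $\tilde P_{\theta,h}$ minimize $\int|y-\mu|_\Sigma^2\,dQ(y)$ among the probabilities $Q$ with $hQ\le P$. It is the normalized restriction of $P$ to an ellipse of mass $h$.

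**Definition 1** ([2, Definitions 2 and 4]). To a codebook $(\theta_i)_{i\le m}=(\mu_i,\Sigma_i)_{i\le m}$, associate
$$L(x)=\max_{i\le m}\int\log p_{x,\Sigma_i}\,d\tilde P_{\theta_i,h}.$$
The codebook is *optimal* if it maximizes $\int L\,dP$. The function $L$ is then an *$m$-PLM* of $P$.

It is convenient to let the measures vary freely. A *component* is a pair $A=(Q,\Sigma)$, where $Q$ is a probability with $hQ\le P$ and $\Sigma$ is positive definite. Let $\mu_Q$ and $V_Q$ be the mean and covariance of $Q$, and set $S_Q(x)=V_Q+(x-\mu_Q)(x-\mu_Q)^T$. The *cost* of $A$ at $x$ is
$$f_A(x)=\log\det\Sigma+\operatorname{tr}\big(\Sigma^{-1}S_Q(x)\big)=f_A(\mu_Q)+|x-\mu_Q|_\Sigma^2.\tag{1}$$
Suppose that $V_Q$ is invertible, and let $r_1,r_2$ be the eigenvalues of $\Sigma^{-1}S_Q(x)$. Then
$$f_A(x)=2+\log\det S_Q(x)+\sum_{j=1}^2(r_j-1-\log r_j),\qquad |x-\mu_Q|_{S_Q(x)}\le1.\tag{2}$$

For a family $\mathcal A$ of $m$ components, set $f=\min_{A\in\mathcal A}f_A$. The family is *optimal* if it minimizes the *risk* $\int f\,dP$. A codebook defines the family $(\tilde P_{\theta_i,h},\Sigma_i)_{i\le m}$, for which $L=-\log(2\pi)-f/2$. We write $W_2$ for the Wasserstein distance.

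**Lemma 2.** *Fix $h$ and $m$. Let $P$ have a finite second moment and give no mass to lines.*

*(a) For every distribution in some $W_2$-neighbourhood of $P$, optimal codebooks exist, and each defines an optimal family.*

*(b) Let $P_k\to P$ in $W_2$, and let $f_k$ come from an optimal family for $P_k$. Then a subsequence of $(f_k)$ converges locally uniformly to the function $f$ of an optimal family for $P$.*

*Proof.* See Section A. □

We index the upper-level sets of the $m$-PLM by $\lambda\in\mathbb R$:
$$U_\lambda=\{x\in\mathbb R^2: f(x)\le F_h+2\lambda\},\qquad F_h=2+\log\frac{h^6}{4800}.$$
For $\lambda\le\lambda'$, let $\beta_1(\lambda,\lambda')$ be the rank of the map $H_1(U_\lambda)\to H_1(U_{\lambda'})$, with coefficients in a field. The Hausdorff distance is denoted by $d_H$, with $d_H(\emptyset,\mathcal M)=+\infty$.

### 2.2 Inflections and chords

From now on, $\mathcal M$ is a smooth simple closed curve and $P$ has a smooth positive density on it. We parametrize by mass. Thus $P$ is the image of Lebesgue measure under a smooth embedding $\gamma:\mathbb R/\mathbb Z\to\mathbb R^2$, and each $Q$ is a probability on $\mathbb R/\mathbb Z$ with density at most $1/h$.

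Set $\kappa=\gamma'\wedge\gamma''$, where $\wedge$ is the determinant. An *inflection* is a zero $a$ of $\kappa$, and $T_a$ is the tangent line at $\gamma(a)$.

**Definition 3.** A *chord* is a pair $(a,b)$, where $a$ is an inflection, $b\ne a$ and $\gamma(b)\in T_a$. We call $b$ its *target*. Set
$$q_a=\frac{|\kappa'(a)|}{\sqrt{21}\,|\gamma'(a)|},\qquad \sigma_{a,b}=q_a\,|\gamma(b)-\gamma(a)|.$$
The chord is *active* if $\sigma_{a,b}<|\kappa(b)|$. We say that $\gamma$ is *in general position* if:

- (G1) the zeros of $\kappa$ are simple;
- (G2) each $T_a$ is transversal to $\mathcal M$ away from $\gamma(a)$, and no point of $\mathcal M$ lies on the tangents of two distinct inflections;
- (G3) $\sigma_{a,b}\neq|\kappa(b)|$ for every chord.

In general position there are finitely many chords, a target $b$ determines its chord, and $\kappa(b)\ne0$. If $P$ is uniform and $k$ is the curvature as a function of arc length, a chord is active exactly when
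$$|\gamma(b)-\gamma(a)|\cdot|k'(a)|<\sqrt{21}\,|k(b)|.$$

## 3 A threshold for the number of ellipses

### 3.1 The results

**Theorem 4.** *Let $\gamma$ be in general position. There are positive constants $c,C,h_0,\lambda_0$, depending only on $\gamma$, such that the following holds for $h\le h_0$, $m\ge C/h$ and every $m$-PLM of $P$. We have $\mathcal M\subset U_{\lambda_0}$, and:*

*(i) If $m\le c\,h^{-5/3}$, or if no chord is active, then*
$$d_H(U_{\lambda_0},\mathcal M)\le Ch^2,\qquad \beta_1(\lambda_0,\lambda)=1\quad\text{for } C\log^3(1/h)\le\lambda\le ch^{-2}.$$

*(ii) If $m\ge C\,h^{-5/3}$ and some chord is active, then*
$$\inf_{\lambda\in\mathbb R}d_H(U_\lambda,\mathcal M)\ge c,\qquad \beta_1(\lambda_0,\lambda)\ge2\quad\text{for }\lambda_0\le\lambda\le ch^{-2}.$$

*Proof.* See Section B. □

The next theorem identifies what is recovered in place of $\mathcal M$. For an active chord, define the segment
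$$I_{a,b}(\lambda)=\big\{\gamma(a)+u(\gamma(b)-\gamma(a))\ :\ u^2\le1+2\lambda-\log\sigma_{a,b}^2\big\}.$$

**Theorem 5.** *Let $\gamma$ be in general position, and fix $\lambda>\log\max|\kappa|$. Let $h\to0$ and $mh\to\infty$. For any choice of optimal codebooks, in Hausdorff distance,*
$$U_\lambda\longrightarrow\begin{cases}\mathcal M&\text{if } mh^{5/3}\to0,\\[2pt] \mathcal M\cup\displaystyle\bigcup_{(a,b)\ \mathrm{active}}I_{a,b}(\lambda)&\text{if } mh^{5/3}\to\infty.\end{cases}$$

*Proof.* See Section C. □

The failure is stable under perturbations of $P$.

**Corollary 6.** *Let $\gamma,h,m$ be as in Theorem 4(ii). There is $r>0$, depending on $\gamma,h,m$, such that the conclusions of Theorem 4(ii) hold for every $m$-PLM of every $P'$ with $W_2(P',P)<r$.*

*Proof.* See the end of Section B. □

This covers sufficiently small Gaussian noise and a sufficiently small proportion of bounded clutter. Almost surely, it also covers all large enough samples from such a $P'$.

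### 3.2 Interpretation

Here is an informal account of the exponent. An ordinary arc of mass $h$ fits in an ellipse of size $h\times h^2$. At an inflection, it fits in one of size $h\times h^3$. The latter can be stretched to size $1\times h^3$, and its area is then still of the ordinary order $h^3$. By (2), the best cost at a point depends only on this area. A distant point of $\mathcal M$ on the inflection tangent may therefore prefer the inflection arc to its own neighbours. The number $\sqrt{21}$ comes from comparing the two optimal areas.

Such a needle serves a mass of order $h^3$, so it lowers the risk by about $h^3$. With $m$ ordinary ellipses, the excess risk is of order $(mh)^{-2}$, and one more of them gains about $m^{-3}h^{-2}$. The two gains balance at $m\approx h^{-5/3}$.

## 4 Structure of the optimal codebooks

In this section and in Sections B to H, $\gamma$ is in general position and $h$ is small. The symbols $\lesssim$, $\asymp$, $O(\cdot)$, $c$ and $C$ involve constants that depend only on $\gamma$ and on the parameter $K$ below. For matrices, they refer to the order of quadratic forms. Terms $o(1)$ tend to $0$ with $h$, uniformly in $m$ and in the components. We set $n=\lceil1/h\rceil$ and $\varphi_A=f_A\circ\gamma$.

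### 4.1 Components of small cost

Let $w(s)=h+|\kappa(s)|$. Let $H_s$ be the symmetric matrix with eigenvalue $h^2$ along $\gamma'(s)$ and eigenvalue $w(s)^2h^4$ along the normal. Set $G(s)=\log\det H_s$.

If $|t-s|\le h$, the components of $\gamma''(t)$ and $\gamma'(t)$ along the normal at $s$ are $O(w(s))$ and $O(hw(s))$ respectively. Hence
$$w(t)\asymp w(s),\qquad|\gamma'(t)|_{H_s}\lesssim h^{-1},\qquad|\gamma''(t)|_{H_s}\lesssim h^{-2}.\tag{3}$$
The *standard component* at $s$ consists of the uniform law on $[s-h/2,s+h/2]$ and the matrix $H_s$. By (3), its cost is at most $G+K_0$ on $[s-h,s+h]$, for a constant $K_0$.

We say that $A$ is *$K$-cheap* at $s$ if $\varphi_A(s)\le G(s)+K$. We say that $A$ is *short* if $\operatorname{tr}\Sigma\le h$.

**Lemma 7.** *For all $Q$ and $s$, we have $\det S_Q(\gamma(s))\gtrsim\det H_s$. In particular $\varphi_A\ge G-C$ for every component $A$.*

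*Fix $K$, and let $A=(Q,\Sigma)$ be $K$-cheap at $s$. Then $\Sigma\asymp S_Q(\gamma(s))$ and $|\gamma(s)-\mu_Q|_\Sigma\lesssim1$. Moreover:*

*(a) If $A$ is short, then $\Sigma\asymp H_s$, and on $[s-h,s+h]$ we have $|\varphi_A'|\lesssim h^{-1}$ and $|\varphi_A''|\lesssim h^{-2}$.*

*(b) Otherwise, the eigenvalues of $\Sigma$ are $\asymp1$ and $\asymp h^6$, and there is a chord $(a,b)$ such that*
$$|s-b|\lesssim h^2,\qquad Q(|t-a|>Ch^{5/6})\lesssim h.$$

*Proof.* See Section D. □

In case (b), we call $A$ a *needle at $a$*. Then $\mu_Q=\gamma(a)+o(1)$ and $\operatorname{tr}V_Q=o(1)$. The *axis* of the needle is the line through $\mu_Q$ along the leading eigenvector of $\Sigma$. It passes within $O(h^3)$ of $\gamma(s)$, so it tends to $T_a$.

The next lemma gives the exact constants.

**Lemma 8.** *Fix $K$ and $\kappa_0>0$.*

*(a) Let $|\kappa(s)|\ge\kappa_0$. If $A$ is short and $K$-cheap at $s$, then*
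$$\varphi_A(s)\ge F_h+\log\kappa(s)^2-o(1),\qquad \min_{\mathbb R^2} f_A\ge F_h+\log\kappa(s)^2-\log\tfrac95-o(1).$$
*Some short component has cost $F_h+\log\kappa(s)^2+o(1)$ at $\gamma(s)$.*

*(b) For a needle at $a$, the smallest eigenvalue of $V_Q$ is at least $(1-o(1))\,q_a^2h^6/4800$.*

*(c) Let $(a,b)$ be a chord and $\delta>0$. There is $\eta>0$ such that, for small $h$, there are an arc $J$ of length $\eta h^2$ within $O(h^2)$ of $b$, and $n$ components whose minimal cost is at most $F_h+\log\sigma_{a,b}^2+\delta$ on $\gamma(J)$.*

*Proof.* See Section E. □

### 4.2 Adding and deleting components

Let $\mathcal A$ be an optimal family, with $m\ge C/h$ and $C$ large. Set $\varphi=f\circ\gamma$. The *cell* of $A\in\mathcal A$ is the set of parameters at which $A$ attains $\varphi$, ties being broken by the index.

For a subfamily $\mathcal D$ and a set $\mathcal B$ of new components, define
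$$\operatorname{loss}(\mathcal D)=\int\Big(\min_{A\in\mathcal A\setminus\mathcal D}\varphi_A-\varphi\Big),\qquad \operatorname{gain}(\mathcal B)=\int\Big(\varphi-\min_{B\in\mathcal B}\varphi_B\Big)_+.$$
We have $\min(x,z)-\min(y,z)\le x-y$ whenever $x\ge y$. So replacing $\mathcal D$ by $\mathcal B$ raises the risk by at most $\operatorname{loss}(\mathcal D)-\operatorname{gain}(\mathcal B)$. By optimality,
$$\operatorname{gain}(\mathcal B)\le\operatorname{loss}(\mathcal D)\qquad\text{whenever }|\mathcal B|\le|\mathcal D|.\tag{4}$$

**Lemma 9.** *There is a constant $K_1$ such that $\mathcal A$ contains a set of at most $n$ short components, called guards, whose minimal cost is at most $G+K_1$ on the whole curve.*

*Proof.* See Section F. □

Each component of $\mathcal A$ is thus $K_1$-cheap at every point of its cell. From now on, Lemma 7 is applied with $K=K_1$. It has the following consequences.

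- **(C1)** Deleting components that are not guards loses at most $C$ times the total measure of their cells.
- **(C2)** The cell of a short component has diameter $O(h)$.
- **(C3)** The cell of any other component lies within $O(h^2)$ of the targets and has measure $O(h^3)$. Indeed, its image lies within $O(h^3)$ of the axis, which is uniformly transversal to $\mathcal M$ near the targets concerned.
- **(C4)** Let $\bar\varphi$ be the minimum of $\varphi_A$ over the short $A\in\mathcal A$. A short component attaining $\bar\varphi(s)$ is $K_1$-cheap at $s$, so $\bar\varphi$ is $(C/h)$-Lipschitz. Also $\bar\varphi=\varphi$ outside a set of measure $O(h^2)$.

The next two lemmas bound the value of a component from both sides.

**Lemma 10.** *There is a component, whose matrix has trace $O(h^2)$, with gain at least $c\,m^{-3}h^{-2}$.*

*Proof.* See Section G. □

By (4), every cell therefore has positive measure. In particular, every component of $\mathcal A$ is short or is a needle.

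**Lemma 11.** *If $m=Nh^{-5/3}$ with $N\ge C$, some $n$ components of $\mathcal A$ can be deleted with loss at most $Ch^2/N$.*

*Proof.* See Section H. □

**Lemma 12.** *Fix $\varepsilon\in(0,1)$ and $s$ with $\kappa(s)\ne0$. If $h$ is small enough and $mh$ is large enough, depending on $\varepsilon$ and $s$, then $\varphi\le F_h+\log\kappa(s)^2+\varepsilon$ on $[s-h^{3/2},s+h^{3/2}]$.*

*Proof.* By (C4), it suffices to prove that $\bar\varphi(s)\le F_h+\log\kappa(s)^2+\varepsilon/2$. Suppose not. By (C4) and Lemma 7(a), the component given by Lemma 8(a) has cost at most $\bar\varphi-\varepsilon/4$ on an arc of length $c\varepsilon h$. Its gain is then at least $c\varepsilon^2h$ for small $h$. By (C1), deleting the non-guard with the smallest cell loses at most $C/m$. This contradicts (4) when $mh$ is large. □

We can now decide when needles occur.

**Proposition 13.** *(a) The cell of a needle lies within $O(h^2)$ of the targets of active chords. If no chord is active, or if $m\le ch^{-5/3}$, all components of $\mathcal A$ are short.*

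*(b) Let $(a,b)$ be active and $\varepsilon>0$. Let $h$ be small enough and $mh^{5/3}$ large enough, depending on $\varepsilon$. Then there are a needle $A=(Q,\Sigma)\in\mathcal A$ at $a$ and a point $x=\gamma(b)+O(h^2)$ such that, for all $u\in\mathbb R$,*
$$f_A\big(\mu_Q+u(x-\mu_Q)\big)\le F_h+\log\sigma_{a,b}^2-1+u^2+\varepsilon(1+u^2).\tag{5}$$

*Proof.* Let $(a,b)$ be any chord, $\sigma=\sigma_{a,b}$ and $x=\gamma(b)+o(1)$. In dimension two, $\det(V+zz^T)$ is at least $|z|^2$ times the smallest eigenvalue of $V$. By Lemma 8(b), every needle at $a$ thus satisfies
$$f_A(x)\ge2+\log\det S_Q(x)\ge F_h+\log\sigma^2-o(1).\tag{6}$$

(a) If $(a,b)$ is not active, then $\sigma>|\kappa(b)|$ by (G3). Comparing (6) with Lemma 12 at $b$ shows that the cell of a needle has no point within $O(h^2)$ of $b$. This proves the first claim. Since cells are nonempty, there is no needle when no chord is active.

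By (C1) and (C3), deleting a needle loses at most $Ch^3$. If $\mathcal A$ contains a needle, then (4) and Lemma 10 give $m^{-3}h^{-2}\lesssim h^3$, that is, $m\gtrsim h^{-5/3}$.

(b) Choose a small $\delta>0$ with $\log\sigma^2+3\delta<\log\kappa(b)^2$. Take $\eta$, $J$ and the $n$ components of Lemma 8(c). If $\varphi>F_h+\log\sigma^2+2\delta$ on all of $J$, these components gain at least $\delta\eta h^2$. For large $mh^{5/3}$, this contradicts (4) and Lemma 11.

So some $x\in\gamma(J)$ and $A\in\mathcal A$ satisfy $f(x)=f_A(x)\le F_h+\log\sigma^2+2\delta$. By Lemma 8(a), $A$ is not short. By (G2), it is a needle at $a$.

By (2) and (6), $\sum_j(r_j-1-\log r_j)\le3\delta$, so $r_j=1+O(\sqrt\delta)$. Moreover,
$$1\ge|x-\mu_Q|^2_{S_Q(x)}\ge\frac{|x-\mu_Q|^2}{\operatorname{tr}S_Q(x)}=1-o(1).$$
Hence $|x-\mu_Q|_\Sigma^2=1+O(\sqrt\delta)$ for small $h$. By (1), the left side of (5) equals $f_A(x)+(u^2-1)|x-\mu_Q|_\Sigma^2$. Taking $\delta$ small gives (5). □

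### 4.3 An additional constraint that removes the needles

The defect disappears under an upper bound on the matrices. This bound need not shrink with $h$.

**Proposition 14.** *Let $\gamma$ be in general position, and restrict the codebooks of Definition 1 by $\operatorname{tr}\Sigma_i\le\tau$, where $h\le\tau\le c$. Then the conclusions of Theorem 4(i) hold for small $h$ and all $m\ge C/h$.*

*Proof.* The constraint is closed, so the proof of Lemma 2 is unchanged. The proofs of Lemmas 9 and 10 only add components of trace $O(h^2)$, so they also apply. Every component of an optimal family is thus $K_1$-cheap somewhere. Needles have trace $\asymp1$, so for small $c$ all components are short. The proof of Theorem 4(i) uses nothing else. □

## 5 An illustration

Consider the bent circles
$$\mathcal M_\alpha=\{(x,y):x^2+(y-\alpha x^2)^2=1\},\qquad\alpha>0,$$
with the uniform distribution. They are convex exactly when $\alpha\le1/2$. Active chords appear as soon as convexity is lost.

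**Example 15.** *For $\frac12<\alpha\le\frac4{3\sqrt3}$, the curve $\mathcal M_\alpha$ is in general position and has two chords, both active. For $\alpha=\sqrt2$, it is in general position and has two chords, neither of them active.*

*Proof.* Use the parametrization $\tilde\gamma(\theta)=(\sin\theta,\ \cos\theta+\alpha\sin^2\theta)$. Then $\tilde\kappa=\tilde\gamma'\wedge\tilde\gamma''=2\alpha\cos^3\theta-1$. Its zeros are simple and equal to $\pm a$, where $2\alpha\cos^3a=1$. The two cases correspond to $0<a\le\pi/6$ and to $a=\pi/4$.

Restricted to the curve, the equation of $T_a$ is a trigonometric polynomial whose top term is a nonzero multiple of $\cos2\theta$. The product of its four roots $e^{i\theta}$ is therefore $1$. Since $a$ is a triple root, the remaining root is $b=-3a$, and it is simple. The parameters $\pm a,\pm3a$ are distinct, so (G2) holds.

Put $u=\sin^2a$ and $v=1-4u$. Direct computation gives
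$$\tilde\gamma(b)-\tilde\gamma(a)=-4\sin a\cos a\;\tilde\gamma'(a),\qquad\tilde\kappa'(a)=-3\tan a,\qquad\tilde\kappa(b)=v^3-1.$$
Passing to the mass parameter, we obtain
$$\frac{\sigma_{a,b}}{|\kappa(b)|}=\frac1{\sqrt{21}}\cdot\frac3{1+v+v^2}\cdot\frac{|\tilde\gamma'(b)|^3}{|\tilde\gamma'(a)|^3}.$$
Here $|\tilde\gamma'(\theta)|^2=\cos^2\theta+\sin^2\theta\,(2\alpha\cos\theta-1)^2$.

Let $0<u\le1/4$. Then $v\ge0$ and $2\alpha\cos b=v/(1-u)\in[0,1]$, so $|\tilde\gamma'(b)|\le1$. Also $|\tilde\gamma'(a)|^2=1-u+u^3/(1-u)^2$ decreases on $(0,1/4]$ and equals $7/9$ at $u=1/4$. The squared ratio is thus at most $\frac9{21}\left(\frac97\right)^3=\frac{2187}{2401}<1$.

For $u=1/2$, we have $v=-1$, $|\tilde\gamma'(a)|^2=1$ and $|\tilde\gamma'(b)|^2=5$. The squared ratio is $375/7>1$. The chord at $-a$ follows by symmetry. □

Simple zeros, transversal intersections and strict inequalities survive small $C^4$ perturbations of $\gamma$. So Theorem 4(ii) applies to a nonempty open set of curves.

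The density matters too. If $P$ has density $p$ with respect to arc length, the ratio $\sigma_{a,b}/|\kappa(b)|$ is multiplied by $(p(b)/p(a))^3$. Hence every curve that satisfies (G1) and (G2) and has an inflection carries a smooth positive density for which Theorem 4(ii) applies.

## 6 Conclusion and perspectives

Smoothness does not make the $m$-PLM consistent. For plane curves in general position, small $h$ and $m\ge C/h$, recovery holds for all $m$ exactly when no chord is active. Otherwise it holds up to a constant times $h^{-5/3}$ ellipses and fails beyond another such constant.

We have not treated the range $m<C/h$ or located the transition within $m\asymp h^{-5/3}$. Corollary 6 does not quantify the noise level or the sample size. Our results concern global optima, and do not cover the local optima or the additional trimming step of the algorithms in [2]. It would also be interesting to know whether lines of high contact with a surface produce the same effect in higher dimension.

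## A Proof of Lemma 2

Let $P_k\to P$ in $W_2$. Probabilities $Q_k$ with $hQ_k\le P_k$ have uniformly integrable second moments. So a subsequence converges in $W_2$ to some $Q$ with $hQ\le P$. As $P$ gives no mass to lines, $V_Q$ is invertible.

It follows that there is $v>0$ such that $V_Q\ge vI$ whenever $hQ\le P'$ and $P'$ is close enough to $P$. Then, for every $x$,
$$f_A(x)\ge\log\det\Sigma+v\operatorname{tr}\Sigma^{-1}.$$
The right side tends to $+\infty$ when $\Sigma$ leaves the compact subsets of the positive definite cone.

Take families with bounded risks, either for the distributions $P_k$ or for one fixed $P'$. Pass to a subsequence in which every measure converges, and every matrix either converges in the cone or leaves its compact subsets. The costs of the components of the second kind tend to $+\infty$ uniformly. Since the risks are bounded, some component is of the first kind.

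The minima therefore converge locally uniformly to the minimum over the limits of the components of the first kind. They are bounded in absolute value by $C(1+|x|^2)$, so the risks converge too. We repeat a component if needed to have $m$ of them. Applied to a minimizing sequence, this shows that optimal families exist.

Every $Q$ with $hQ\le P$ is a $W_2$-limit of probabilities $Q_k$ with $hQ_k\le P_k$: transport $Q$ along an optimal coupling of $P$ and $P_k$. So the upper limit of the optimal risks of the $P_k$ is at most the optimal risk of $P$. With the extraction above, this proves (b).

The last step is the argument of [2, Lemma 1]. Take any family, and let $\bar x_i$ be the barycentre of the set where its $i$-th component attains the minimum, or any point if this set has mass zero. The average of $f_{(Q,\Sigma_i)}$ over this set is $\int|y-\bar x_i|_{\Sigma_i}^2dQ(y)$ plus a term independent of $Q$. So the codebook $(\bar x_i,\Sigma_i)_{i\le m}$ has no larger risk than the family. This proves (a). □

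## B Proof of Theorem 4 and Corollary 6

Choose $\lambda_0$ so large that $G+K_1<F_h+2\lambda_0$ everywhere, and $2\lambda_0>\log\sigma_{a,b}^2+4$ for every chord. By Lemma 9, $f<F_h+2\lambda_0$ on $\mathcal M$.

**Location of the ellipses.** The set $U_\lambda$ is the union of the sets $E_A(\lambda)=\{f_A\le F_h+2\lambda\}$, $A\in\mathcal A$. For each $A$, fix $s=s_A$ in its cell and write $w=w(s)$. By Lemma 7, $\log\det\Sigma\ge G(s)-C$ and $|\gamma(s)-\mu_Q|_\Sigma\lesssim1$. So (1) gives
$$|y-\gamma(s)|_\Sigma\lesssim R:=\big(1+|\lambda|+|\log w|\big)^{1/2}\qquad\text{for }y\in E_A(\lambda).\tag{7}$$
For $|\lambda|\le h^{-2}$, this has two consequences.

- If $A$ is short, $E_A(\lambda)$ lies within $Ch\sqrt{|\lambda|}+o(1)$ of $\gamma(s)$.
- If $A$ is a needle at $a$, $E_A(\lambda)$ lies within $O(h^2)$ of its axis, which tends to $T_a$.

**Proof of (i).** By Proposition 13(a), all components are short. Let $y\in E_A(\lambda_0)$. Since $\Sigma\asymp H_s$, the tangential and normal coordinates of $y-\gamma(s)$ are $O(Rh)$ and $O(Rwh^2)$. Near $\gamma(s)$, the curve is the graph over its tangent of a function that is $O(wu^2+|u|^3)$ at abscissa $u$. Hence
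$$\operatorname{dist}(y,\mathcal M)\lesssim Rwh^2+R^2wh^2+R^3h^3\lesssim R^3wh^2.$$
As $w(1+|\log w|)^{3/2}$ is bounded, we get $d_H(U_{\lambda_0},\mathcal M)\lesssim h^2$.

Let $\pi$ be the nearest-point projection onto $\mathcal M$, defined on a fixed tubular neighbourhood. For $\lambda_0\le\lambda\le ch^{-2}$, the set $U_\lambda$ contains $\mathcal M$ and lies in this neighbourhood. So the class of $\mathcal M$ is nonzero in $U_\lambda$, and $\beta_1(\lambda_0,\lambda)\ge1$.

For $y\in E_A(\lambda_0)$, we have $|y-\pi(y)|_\Sigma\lesssim R^3$, because the eigenvalues of $\Sigma$ are $\gtrsim w^2h^4$. By (1) and (7), on the segment $[y,\pi(y)]$,
$$f_A\le F_h+CR^6\le F_h+C\log^3(1/h).$$
So for $\lambda\ge C\log^3(1/h)$, the inclusion $U_{\lambda_0}\to U_\lambda$ is homotopic to $\pi$, which factors through $\mathcal M$. Hence $\beta_1(\lambda_0,\lambda)\le1$.

**Proof of (ii): the distance.** Let $(a,b)$ be active, and apply Proposition 13(b) with $\varepsilon=1/10$. Write $y_u=\mu_Q+u(x-\mu_Q)$. Define $\lambda_1$ by $2\lambda_1=\log\kappa(b)^2-3/4$.

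For $|u|\le1/3$, inequality (5) gives
$$f(y_u)\le F_h+\log\kappa(b)^2-\tfrac79<F_h+2\lambda_1.$$
The point $y_u$ tends to $\gamma(a)+u(\gamma(b)-\gamma(a))$, and $T_a\cap\mathcal M$ is finite. So for a suitable fixed $u$, the point $y_u$ is at distance at least $c$ from $\mathcal M$. This settles all levels $\lambda\ge\lambda_1$.

Since $\frac34-\log\frac95>\frac1{10}$, there is a fixed open arc $W\ni b$ on which $\log\kappa^2-\log\frac95>2\lambda_1+\frac1{10}$. By Lemma 8(a), $E_A(\lambda_1)$ is empty for every short $A$ with $s_A\in W$.

Choose a fixed closed disc, centred on $\gamma(W)$, that meets neither $\mathcal M\setminus\gamma(W)$ nor any inflection tangent. By the location of the ellipses, $f>F_h+2\lambda_1$ on this disc for small $h$. This settles all levels $\lambda\le\lambda_1$.

**Proof of (ii): the homology.** Let $\gamma(b_1)$ be the first point of $\mathcal M$ after $\gamma(a)$ on the segment from $\gamma(a)$ to $\gamma(b)$. The set $\mathcal M\cup[\gamma(a),\gamma(b_1)]$ is a plane graph with two bounded faces. Choose a point in each of these faces, lying on no inflection tangent, and call them $z_1,z_2$.

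Let $\Gamma$ be the loop formed by this segment and one of the two arcs of $\mathcal M$ joining its ends. The vectors of winding numbers of $\mathcal M$ and $\Gamma$ around $(z_1,z_2)$ form a basis of $\mathbb Z^2$.

By (5) and the choice of $\lambda_0$, we have $f<F_h+2\lambda_0$ on the segment $\{y_u:|u|\le2\}$. This segment tends to a segment of $T_a$ with $\gamma(a)$ and $\gamma(b_1)$ in its interior. The curve crosses $T_a$ at both points, by (G1) and (G2). So it meets $\{y_u:|u|\le2\}$ at two points that tend to $\gamma(a)$ and $\gamma(b_1)$.

Thus $U_{\lambda_0}$ contains a loop that tends uniformly to $\Gamma$. For small $h$, it has the same winding numbers as $\Gamma$. By the location of the ellipses, $U_\lambda$ avoids $z_1$ and $z_2$ for $\lambda\le ch^{-2}$. This loop and $\mathcal M$ are therefore independent in $H_1(U_\lambda)$. □

**Proof of Corollary 6.** The proof of (ii) holds for every optimal family. Its conclusions follow from finitely many strict inequalities for $f$ on compact sets: one point, one disc, two loops and $\{z_1,z_2\}$. Such inequalities survive locally uniform convergence. A sequence of counterexamples $P_k\to P$ would thus contradict Lemma 2(b). □

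## C Proof of Theorem 5

By (7), the sets $U_\lambda$ are uniformly bounded, and the ellipses of the short components lie within $o(1)$ of $\mathcal M$. By Lemma 12 and the choice of $\lambda$, every $\gamma(s)$ with $\kappa(s)\ne0$ eventually belongs to $U_\lambda$. These points are dense in $\mathcal M$. If $mh^{5/3}\to0$, there are no needles by Proposition 13(a), and so $U_\lambda\to\mathcal M$.

Suppose now that $mh^{5/3}\to\infty$. By (5), with $\varepsilon$ arbitrarily small, every relative interior point of $I_{a,b}(\lambda)$ is a limit of points of $U_\lambda$, for each active chord. It remains to show that the needles reach no further.

Let $A=(Q,\Sigma)\in\mathcal A$ be a needle at $a$. Let $(a,b)$ be the longest active chord from $a$, and let $\rho$ be its length. By (2), the average of $S_Q(\gamma(s))$ over the cell of $A$ is the unique matrix that minimizes the average cost on this cell (compare [2, Lemma 8]). By optimality, this average is $\Sigma$. Proposition 13(a) then gives $\operatorname{tr}\Sigma\le\rho^2+o(1)$.

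Let $\ell^2\ge\omega^2$ be the eigenvalues of $\Sigma$, and let $\nu$ be the smallest eigenvalue of $V_Q$. We have $\log\omega^2+\nu/\omega^2\ge1+\log\nu$. With Lemma 8(b), this gives
$$f_A(y)\ge\log\ell^2+\log\omega^2+\frac\nu{\omega^2}+\frac{|y-\mu_Q|^2}{\ell^2}\ge F_h-1+\log(q_a^2\ell^2)+\frac{|y-\mu_Q|^2}{\ell^2}-o(1).$$
So every $y\in E_A(\lambda)$ satisfies
$$|y-\mu_Q|^2\le\ell^2\big(1+2\lambda-\log(q_a^2\ell^2)\big)+o(1).$$
The main term increases with $\ell$ as long as $q_a\ell<e^\lambda$. Since $q_a\rho=\sigma_{a,b}<|\kappa(b)|<e^\lambda$, we obtain
$$|y-\mu_Q|^2\le\rho^2(1+2\lambda-\log\sigma_{a,b}^2)+o(1).$$
Finally, $\mu_Q\to\gamma(a)$ and $y$ lies within $o(1)$ of $T_a$. So $y$ lies within $o(1)$ of $I_{a,b}(\lambda)$. □

## D Proof of Lemma 7

Let $S=S_Q(\gamma(s))$, with eigenvalues $\ell^2\ge\omega^2>0$. Take orthonormal coordinates centred at $\gamma(s)$ along the eigenvectors, and write $\gamma(t)=(u(t),g(t))$. Then $\int u^2dQ=\ell^2$ and $\int g^2dQ=\omega^2$. By Chebyshev's inequality, the set
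$$Z=\{t:|u(t)|\le2\ell,\ |g(t)|\le2\omega\}$$
has $Q$-mass at least $1/2$, hence Lebesgue measure at least $h/2$.

**The lower bound.** Since $\kappa'=\gamma'\wedge\gamma'''$, assumption (G1) gives
$$\sum_{j=1}^3|e\cdot\gamma^{(j)}(t)|\ge c\quad\text{for all }t\text{ and all unit vectors }e.\tag{8}$$
So the circle can be cut into a bounded number of arcs, on each of which one of these three derivatives does not vanish. By Rolle's theorem, $e\cdot\gamma$ takes each value a bounded number of times, uniformly in $e$. Hence $Z$ has a bounded number of connected components, and it contains an arc $[t_0,t_0+ch]$.

Taylor's formula and the equivalence of norms on cubic polynomials give
$$\sum_{j=0}^3h^j|g^{(j)}(t_0)|\lesssim\omega+h^4.$$
By (8), the left side is $\gtrsim h^3$. Therefore
$$\omega\gtrsim h^3,\qquad|g^{(j)}(t_0)|\lesssim\omega h^{-j}\quad(0\le j\le3).\tag{9}$$
In particular, $|\kappa(t_0)|=|u'g''-u''g'|(t_0)\lesssim\omega h^{-2}$.

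Let $d=|s-t_0|$, the distance on the circle. The set $\gamma(Z)$ has diameter $O(\ell)$, it contains $\gamma(s)$, and $\gamma$ is bi-Lipschitz. We obtain
$$\omega\gtrsim w(t_0)h^2,\qquad\ell\gtrsim h+d.\tag{10}$$
Also $w(s)\le w(t_0)+Cd\lesssim w(t_0)(h+d)/h$. So $\ell\omega\gtrsim w(s)h^3$, which is the first claim. The bound $\varphi_A\ge G-C$ follows from (2).

**Cheap components.** Let $A$ be $K$-cheap at $s$. By (2) and the lower bound, $\ell\omega\asymp w(s)h^3$ and $r_1,r_2\asymp1$. Thus $\Sigma\asymp S$ and $|\gamma(s)-\mu_Q|_\Sigma\lesssim1$. By (10),
$$(h+d)\,w(t_0)\lesssim h\,w(s)\lesssim h\,w(t_0)+hd.$$
Hence $d\lesssim h$ or $w(t_0)\lesssim h$.

*Case 1: $d\lesssim h$.* Then $w(t_0)\asymp w(s)$, and (10) forces $\ell\asymp h$ and $\omega\asymp w(s)h^2$. By (9) and Taylor's formula, $|g'(s)|\lesssim\omega/h$. The leading eigenvector of $S$ therefore makes an angle $O(\omega/\ell)$ with the tangent at $s$, which gives $S\asymp H_s$. In particular $A$ is short. The bounds on the derivatives follow from (3) and from
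$$\varphi_A'=2\gamma'^T\Sigma^{-1}(\gamma-\mu_Q),\qquad\varphi_A''=2|\gamma'|_\Sigma^2+2\gamma''^T\Sigma^{-1}(\gamma-\mu_Q).$$

*Case 2: $w(t_0)\lesssim h$.* By (G1), $|t_0-a|\lesssim h$ for some inflection $a$. Moreover $w(s)\lesssim h+d\lesssim\ell$, so $\omega\asymp h^3$. By (9) and Taylor's formula, $|g(a)|\lesssim h^3$ and $|g'(a)|\lesssim h^2$.

Let $g_a(t)$ be the signed distance from $\gamma(t)$ to $T_a$, suitably oriented. Let $B_a$ be the set of targets of the chords from $a$. It is nonempty, because $\mathcal M$ is closed and crosses $T_a$ at $\gamma(a)$. We have
$$|g(t)-g_a(t)|\lesssim h^3+h^2|t-a|,\qquad|g_a(t)|\gtrsim|t-a|^3\operatorname{dist}(t,B_a),$$
where the second bound follows from (G1) and (G2). Consequently, for $h^3\le\xi\le h^2$,
$$|g(t)|\le\xi\quad\Longrightarrow\quad|t-a|\lesssim\xi^{1/3}\ \text{ or }\ \operatorname{dist}(t,B_a)\lesssim h^2.\tag{11}$$

Since $g(s)=0$, we may apply (11) to $t=s$ with $\xi=h^3$. Either $d\lesssim h$, and we are in Case 1, or $|s-b|\lesssim h^2$ for some $b\in B_a$. In the latter case, $1\lesssim d\lesssim\ell\le\operatorname{diam}\mathcal M$. So the eigenvalues of $\Sigma$ are $\asymp1$ and $\asymp h^6$, and $A$ is not short.

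Finally, take $\xi=h^{5/2}$ in (11). We have $Q(|g|>\xi)\le\omega^2/\xi^2\lesssim h$. The $O(h^2)$-neighbourhood of $B_a$ has $Q$-mass $O(h)$. Hence $Q(|t-a|>Ch^{5/6})\lesssim h$. □

## E Proof of Lemma 8

The constants come from three one-dimensional problems. Let $\Delta(t_0,t_1,t_2)=(t_1-t_0)(t_2-t_0)(t_2-t_1)$.

**Lemma 16.** *Let $X_0,X_1,X_2$ be independent real random variables with a common density at most $1/h$. For every $s\in\mathbb R$ and every real monic cubic $p$,*
$$\mathbb E\,\Delta(s,X_1,X_2)^2\ge\frac{h^6}{600},\qquad\mathbb E\,\Delta(X_0,X_1,X_2)^2\ge\frac{h^6}{360},\qquad\mathbb E\,p(X_0)^2\ge\frac{h^6}{2800}.$$
*Equality holds for the uniform law on $[-h/2,h/2]$, with $s=h/\sqrt{20}$ and $p(t)=t^3-\frac3{20}h^2t$.*

*Proof.* By scaling, take $h=1$. The map $\Phi(t)=\mathbb P(X_0\le t)-\frac12$ is $1$-Lipschitz and sends the common law to the uniform law on $[-\frac12,\frac12]$. Applying $\Phi$ to the three arguments does not increase $|\Delta|$. If $\zeta_1,\zeta_2,\zeta_3$ are the roots of $p$, then $|p(t)|\ge\prod_j|\Phi(t)-\Phi(\operatorname{Re}\zeta_j)|$. So we may assume that the law is uniform.

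With $M_k=\mathbb E(X_0-s)^k$, we then have
$$\mathbb E\,\Delta(s,X_1,X_2)^2=2(M_2M_4-M_3^2)=\tfrac16\big(s^2-\tfrac1{20}\big)^2+\tfrac1{600}.$$
Integrating over $s\in[-\frac12,\frac12]$ gives $\frac1{360}$. The monic cubic of least norm is the Legendre polynomial $t^3-\frac3{20}t$. Its squared norm is $\frac1{448}-\frac3{1600}=\frac1{2800}$. □

**Proof of (a).** If $Y_0,Y_1,Y_2$ are independent points of the plane with law $Q$, then
$$\det S_Q(x)=\tfrac12\,\mathbb E\big[((Y_1-x)\wedge(Y_2-x))^2\big],\qquad\det V_Q=\tfrac16\,\mathbb E\big[((Y_1-Y_0)\wedge(Y_2-Y_0))^2\big].$$
For $t_0,t_1,t_2$ within $\sqrt h$ of $s$, divided differences give
$$(\gamma(t_1)-\gamma(t_0))\wedge(\gamma(t_2)-\gamma(t_0))=\big(\tfrac12\kappa(s)+o(1)\big)\,\Delta(t_0,t_1,t_2).$$
By Lemma 7, $\operatorname{tr}S_Q(\gamma(s))\lesssim h^2$, so $Q(|t-s|>\sqrt h)\lesssim h$. Conditioned on $|t-s|\le\sqrt h$, the law $Q$ has density at most $(1+o(1))/h$. The integrands above are nonnegative, so Lemma 16 yields
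$$\det S_Q(\gamma(s))\ge(1-o(1))\frac{\kappa(s)^2h^6}{4800},\qquad\det V_Q\ge(1-o(1))\frac{\kappa(s)^2h^6}{8640}.$$
Both lower bounds follow from (2), since $\min f_A=f_A(\mu_Q)$, $S_Q(\mu_Q)=V_Q$ and $8640/4800=9/5$.

For the last claim, take $Q$ uniform on the arc of length $h$ centred at $s-h/\sqrt{20}$, and $\Sigma=S_Q(\gamma(s))$.

**Proof of (b).** Put $\chi=|\kappa'(a)|/(6|\gamma'(a)|)$. Since $36\cdot2800=21\cdot4800$, we have
$$\chi^2/2800=q_a^2/4800.\tag{12}$$
Let $\nu$ be the smallest eigenvalue of $V_Q$, with unit eigenvector $e$. Set $g(t)=e\cdot(\gamma(t)-\mu_Q)$. Then $\int g^2dQ=\nu$, and $\nu\lesssim h^6$ because $V_Q\lesssim\Sigma$.

Let $Q'$ be $Q$ conditioned on $|t-a|\le Ch^{5/6}$. By Lemma 7(b), $Q'$ has density at most $(1+o(1))/h$, and $\nu\ge(1-o(1))\int g^2dQ'$.

We must have $g'(a)=o(1)$. Otherwise, along a subsequence, $|g'|$ would be bounded below on this arc, which would give $\nu\gtrsim h^2$. So $e$ is asymptotically normal to $T_a$, and $|g'''(a)|/6=\chi+o(1)$.

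On the support of $Q'$, the function $g$ differs from its cubic Taylor polynomial at $a$ by $O(h^{10/3})=o(h^3)$. Lemma 16 gives $\nu\ge(1-o(1))\chi^2h^6/2800$, and we conclude by (12).

**Proof of (c).** Let $Q$ be uniform on $[a-h/2,a+h/2]$. In suitable orthonormal coordinates centred at $\gamma(a)$,
$$\gamma(a+t)=\big(|\gamma'(a)|t+O(t^2),\ \chi t^3+O(t^4)\big).$$
Consider the line through $\gamma(a)$ with slope $3\chi h^2/(20|\gamma'(a)|)$. By transversality, it meets $\mathcal M$ at a point $\gamma(b_h)$ with $b_h=b+O(h^2)$. For $\eta\in(0,1)$, set $J=[b_h,b_h+\eta h^2]$.

Let $s\in J$. The line through $\gamma(a)$ and $\gamma(s)$ makes an angle $O(\eta h^2)$ with the previous line. For $|t|\le h/2$, its distance to $\gamma(a+t)$ is therefore at most
$$\chi\,\big|t^3-\tfrac3{20}h^2t\big|+O(\eta h^3+h^4).$$
In coordinates along and across this line, bound the determinant of $S_Q(\gamma(s))$ by the product of its diagonal entries. With (12), this gives
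$$\det S_Q(\gamma(s))\le\big(1+O(\eta)+o(1)\big)\frac{\sigma_{a,b}^2h^6}{4800}.$$
So the component $A_s=(Q,S_Q(\gamma(s)))$ has cost at most $F_h+\log\sigma_{a,b}^2+O(\eta)+o(1)$ at $\gamma(s)$.

The matrix of $A_s$ has bounded trace, and its determinant is $\gtrsim h^6$ by Lemma 7. Its eigenvalues are thus $\gtrsim h^6$. By (1) and (2), $\varphi_{A_s}$ varies by $O(\eta)$ within distance $\eta h^3$ of $s$. It remains to take $n$ equally spaced values of $s$ in $J$ and to choose $\eta$ small. □

## F Proof of Lemma 9

Cut the circle into $n$ equal arcs. Call an arc *guarded* if some short component of $\mathcal A$ is $(K_0+1)$-cheap at one of its points. Choose one such component for each guarded arc. By Lemma 7(a) and (3), its cost is at most $G+K_1$ on the whole arc, for a constant $K_1\ge K_0$. It suffices to show that every arc is guarded.

Suppose that $j\ge1$ arcs are not. By Lemma 7(b), on each of them $\varphi>G+K_0+1$ outside a set of measure $O(h^2)$. Add a standard component at the midpoint of each. The risk decreases by at least $j(1/n-O(h^2))\ge jh/4$.

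In the enlarged family, the chosen and the added components number at most $n$, and their minimal cost is at most $G+K_1$ everywhere. There are at least $m-n$ other components. Among them, delete the $j$ whose cells in the enlarged family are smallest. These cells have total measure at most $j/(m-n)$.

The minimum changes only on these cells. There it increases by at most a constant, since all costs are at least $G-C$. We obtain a family of $m$ components whose risk is lower than that of $\mathcal A$ by at least $jh/4-Cj/(m-n)$. This is positive when $mh$ is large, which contradicts optimality. □

## G Proof of Lemma 10

Fix a closed arc $J_0$ that contains no inflection and no target. By (C3), it is covered by cells of short components. The cell of one of them, $A=(Q,\Sigma)$, meets $J_0$ in measure $\gtrsim1/m$.

Let $\eta>0$ be a small constant, fixed below. By (C2), there are a point $s\in J_0$ of this cell and a subset $E\subset[s-\eta h,s+\eta h]$ of this cell with measure $|E|\gtrsim\eta/m$.

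Let $e_1$ be the unit tangent at $s$, and $e_2$ the unit normal with $e_2\cdot\gamma''(s)>0$. Set
$$z_1(t)=h^{-1}e_1\cdot(\gamma(t)-\mu_Q),\qquad z_2(t)=h^{-2}e_2\cdot(\gamma(t)-\mu_Q).$$
Here $w(s)\asymp1$. By Lemma 7 and (3), $|z_i^{(j)}|\lesssim h^{-j}$ on $[s-h,s+h]$ for $j=0,1,2$.

**The mean lies off the curve.** We claim that $z_2(s)\le-c$. Let $g(t)=e_2\cdot(\gamma(t)-\gamma(s))$, so that $-h^2z_2(s)=\int g\,dQ$. There is a constant $c_0$ such that $g(t)\gtrsim|t-s|^2$ for $|t-s|\le c_0$.

Since $S_Q(\gamma(s))\asymp H_s$, we have $Q(|t-s|>c_0)\lesssim h^2$ and $\int g^2dQ\lesssim h^4$. By the Cauchy–Schwarz inequality, the region $|t-s|>c_0$ contributes $O(h^3)$ to $\int g\,dQ$. The rest contributes at least $ch^2$, because $Q(|t-s|\le h/4)\le1/2$. This proves the claim.

As $z_2'(s)=0$ and $|z_1'(s)|\asymp1/h$, we get $|(z_1z_2)'(s)|\gtrsim1/h$. Since $|(z_1z_2)''|\lesssim h^{-2}$, we can fix $\eta$, depending only on $\gamma$, so that $|(z_1z_2)'|\gtrsim1/h$ on $[s-\eta h,s+\eta h]$.

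**The new component.** Let $D=(e_1e_2^T+e_2e_1^T)/(2h^3)$. The matrix $\Sigma^{1/2}D\Sigma^{1/2}$ is bounded. For small $|\varepsilon|$, define $A_\varepsilon=(Q,(\Sigma^{-1}+\varepsilon D)^{-1})$, whose matrix has trace $O(h^2)$. By (1),
$$\varphi_{A_\varepsilon}-\varphi_A=\varepsilon\psi+O(\varepsilon^2),\qquad\psi=z_1z_2+\operatorname{tr}\big(D(V_Q-\Sigma)\big).$$
On $[s-\eta h,s+\eta h]$, the function $\psi$ is monotone and $|\psi'|\gtrsim1/h$. So there is a subset of $E$, of measure at least $|E|/4$, on which $\psi$ has constant sign and $|\psi|\gtrsim|E|/h$.

Choose $\varepsilon$ of the opposite sign, with $|\varepsilon|$ a small constant times $|E|/h$. Since $\varphi=\varphi_A$ on $E$, the gain of $A_\varepsilon$ is $\gtrsim|E|^3/h^2\gtrsim m^{-3}h^{-2}$. □

## H Proof of Lemma 11

Suppose first that at least $m/2$ components are needles. By (C3), their cells have total measure $O(h^2)$. The $n$ smallest of these cells have total measure $O(h^2n/m)=O(h^2/N)$. Needles are not guards, so (C1) concludes.

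Suppose now that at least $m/2$ components are short. By (C2), a uniformly placed arc of length $h^{2/3}$ contains the cell of a given short component with probability at least $h^{2/3}/2$. So some arc $W$ of this length contains the cells of at least $mh^{2/3}/4=N/(4h)$ short components.

Let $s_0<\dots<s_k$ be a regular subdivision of $W$, with $k=\lfloor N/(8h)\rfloor$. Its mesh satisfies $\delta\lesssim h^{5/3}/N$. Let $A_j\in\mathcal A$ be a short component attaining $\bar\varphi(s_j)$. For large $N$, we can choose a set $\mathcal D$ of $n$ short components, with cells in $W$, that contains no $A_j$.

Deleting $\mathcal D$ changes the minimum only on the cells of $\mathcal D$, where $\varphi=\bar\varphi$. Hence
$$\operatorname{loss}(\mathcal D)\le\sum_{j<k}\int_{s_j}^{s_{j+1}}(\varphi_{A_j}-\bar\varphi).$$

Set $p_j=\varphi_{A_j}'(s_j)$. Fix $s\in(s_j,s_{j+1})$, and let $A$ be a short component attaining $\bar\varphi(s)$. By (C4) and Lemma 7(a), $|p_j|\lesssim1/h$, and the second derivatives of $\varphi_A$, $\varphi_{A_j}$ and $\varphi_{A_{j+1}}$ are bounded on $[s_j,s_{j+1}]$ by $\Lambda=Ch^{-2}$.

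The function $\varphi_{A_{j+1}}-\varphi_A$ is nonnegative at $s$ and nonpositive at $s_{j+1}$. Its derivative is therefore nonpositive somewhere, hence at most $2\Lambda\delta$ on $[s_j,s_{j+1}]$. On the same interval, $\varphi_{A_j}'-\varphi_{A_{j+1}}'\le p_j-p_{j+1}+\Lambda\delta$. Adding these bounds gives
$$(\varphi_{A_j}-\varphi_A)'\le d_j:=p_j-p_{j+1}+3\Lambda\delta.$$
The function $\varphi_{A_j}-\varphi_A$ is nonpositive at $s_j$ and nonnegative at $s$. So $d_j\ge0$ and $\varphi_{A_j}(s)-\bar\varphi(s)\le\delta d_j$.

The sum of the $d_j$ telescopes, and we obtain
$$\operatorname{loss}(\mathcal D)\le\delta^2\sum_{j<k}d_j=\delta^2\big(p_0-p_k+3\Lambda h^{2/3}\big)\lesssim\frac{h^{10/3}}{N^2}\,h^{-4/3}=\frac{h^2}{N^2}.\qquad\square$$
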